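\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\mathrm{d}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\capa}{Cap}

\begin{document}

\title{Collusion Patterns with Transcendental Private Information
Retrieval Capacity for Reed--Solomon Coded Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For replicated data, the capacity of Private Information Retrieval (PIR)
under any collusion pattern is a rational number, obtained from a linear
program. We show that no such description exists for coded data. For
every $k\geq2$ and every sufficiently large power of two $q$, we construct
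a collusion pattern for the $q$-ary Reed--Solomon code of length $q$ and
dimension $k$ whose capacity is transcendental, for every number $m\geq2$
of files and also in the limit of many files. We determine this capacity
exactly, over all one-round schemes, linear or not. For finite $m$, no
scheme with finite file length attains it. More generally, the infimum of
any sum of normalized ranks of binary non-commutative polynomials can be
read off from the capacity of a collusion pattern for these codes.
\end{abstract}

\section{Introduction}

A PIR scheme \cite{CGKS} lets a user fetch one of $m$ files from a group
of servers while hiding which one she wants. Tajeddine \emph{et al.}
\cite{TGK} introduced the setting in which the files are coded and the
sets of servers that may pool their queries form an arbitrary family,
called a collusion pattern. They gave schemes adapted to the pattern, and
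left open the problem of finding exact expressions for the achievable
rates. This paper shows how complicated such expressions have to be.

{\em Replicated data:} Here the problem is solved. Sun and Jafar
\cite{SJT} found the capacity when all sets of a given size collude. Yao,
Liu and Kang \cite{YLK} showed that for every pattern it equals
$1/\psi_m(\mu)$, where
\[
\psi_m(\mu)=1+\mu^{-1}+\cdots+\mu^{-(m-1)}
\]
and $\mu$ is the fractional covering number of the pattern. In particular,
it is rational.

{\em Coded data:} Without collusion, an $[n,k]$ maximum distance separable
(MDS) code has capacity $1/\psi_m(n/k)$ \cite{BU}. Schemes that tolerate
collusion were given in \cite{FGHK}, and for general patterns in
\cite{TGK,ZG}. For two files, exact capacities are known for some small
patterns \cite{SJM} and for cyclically adjacent pairs of servers
\cite{STXZ}. All of these values are rational as well, and one could hope
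that a larger linear program covers the coded case.

{\em Contributions:} We show that this fails for every dimension $k\geq2$.
To any list $R$ of non-commutative polynomials over $\F_2$ we attach the
infimum $\xi(R)$ of the sum of their normalized ranks on square matrices.
For every sufficiently long full-length Reed--Solomon code of dimension
$k$ in characteristic two, Theorem~\ref{thm:main} gives a pattern whose
capacity for every $m$ is
\[
1/\psi_m\bigl(\mu_0-\xi(R)/t\bigr),
\]
with $\mu_0$ rational and $t$ a positive integer. A suitable $R$ makes
this number transcendental. It is then not the value of any finite linear
or semidefinite program with rational data, and every scheme for the
pattern can be improved. To our knowledge, no irrational capacity was
previously known for this model. The converse covers non-linear schemes.
The code is fixed rather than optimized, and the patterns are large.

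{\em Related techniques:} Polynomials are encoded in ranks by von Staudt's
construction, which was used for matrices in \cite{KPY} and for
approximate representations in \cite{KY}. Irrational normalized ranks are
familiar from the Atiyah problem \cite{Aus,Gra}, and unattained capacities
from network coding \cite{DFZ}. Two obstacles are specific to PIR. A
collusion pattern bounds ranks only from above, while an MDS code treats
all $k$-sets of servers alike, so degenerate configurations are hard to
exclude. Also, an exact value requires that every departure from the
intended linear scheme costs more than it gains. We prove this using the
polynomial Freiman--Ruzsa theorem \cite{GGMT}.

\section{Preliminary Definitions}

Let $\F=\F_q$ with $q=2^b$. There are $q$ servers, indexed by the elements
of $\F$, and we put $g_j=(1,j,\ldots,j^{k-1})$. The files
$X^1,\ldots,X^m\in\F^{k\times L}$ are independent and uniform, and server
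$j$ stores $g_jX^1,\ldots,g_jX^m$. This is the $[q,k]$ Reed--Solomon code.
A \emph{collusion pattern} $\T$ is a family of sets of servers that
contains all singletons and is closed under taking subsets. A server is
\emph{free} if it lies in no colluding set of size two.

\begin{definition}
A \emph{query} is any function from the content of a server to a
prefix-free set of $q$-ary strings. A \emph{$\T$-secure scheme} assigns to
each $i\in[m]$ a random tuple of queries $f^i=(f^i_j)_{j\in\F}$,
independent of the files, such that
\begin{itemize}
\item[1.] $f^i$ and the answers $A^i$ to it determine $X^i$;
\item[2.] for $T\in\T$, the law of $(f^i_j)_{j\in T}$ does not depend
on $i$.
\end{itemize}
Its \emph{rate} is $kL$ divided by the expected total length of the
answers.
\end{definition}

The capacity $\capa_m(\T)$ is the supremum of the rates over all $L$, and
$\capa_\infty(\T)=\lim_m\capa_m(\T)$. Entropies are taken to base $q$. For
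subspaces $Q_j$ we write $Q_S=\sum_{j\in S}Q_j$, and for matrices $p_j$ we
write $p_S$ for the matrix obtained by stacking those with $j\in S$.

\section{A PIR Scheme from Subspaces}

The following scheme has the layered form of \cite{SJT,ZG}, with arbitrary
subspaces in place of the combinatorial arrays of \cite{ZG}.

\begin{lemma}\label{lm:scheme}
Suppose that subspaces $Q_j\subseteq\F^\ell$ satisfy
$\F^k\otimes\F^\ell=\bigoplus_jg_j\otimes Q_j$, and that
$\dim Q_T\leq\ell_0<\ell$ for all $T\in\T$. Then there is a linear
$\T$-secure scheme of rate $1/\psi_m(\ell/\ell_0)$.
\end{lemma}
\begin{IEEEproof}
Let $Y$ be a $k\times\ell$ matrix whose columns are linear combinations of
columns of files. The user learns $Y$ from $k\ell$ symbols by asking server
$j$ for $g_jYv$, for $v$ in a fixed basis of $Q_j$. A set $T$ sees only
the coefficients of $Yv$ for $v\in Q_T$.

Fix an $\ell_0\ell\times\ell^2$ matrix $\Gamma$ whose first $\ell_0\ell$
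columns are independent and which is injective on $Q_T^{\oplus\ell}$ for
all $T\in\T$. Such a matrix exists over a large extension of $\F$, and we
may work over this extension by grouping columns. Take $L=\ell^m$, and
multiply each file on the right by its own uniformly random invertible
matrix.

For each non-empty $I\subseteq[m]$, the user fetches
$\ell_0^{m-|I|}(\ell-\ell_0)^{|I|-1}$ matrices of \emph{type} $I$, each a
sum of one $k\times\ell$ term from every file in $I$. Every file occurs
in $\ell^{m-1}$ matrices. The terms of the wanted file $i$ partition its
columns. For non-empty $I\not\ni i$, form batches of $\ell_0$ matrices of
type $I$ followed by $\ell-\ell_0$ of type $I\cup\{i\}$. In each batch,
the terms of a file in $I$ are obtained by multiplying $\ell_0\ell$ of its
unused columns by $\Gamma$. This uses $\ell_0\ell^{m-1}\leq L$ columns of
the file in total.

The first $\ell_0$ matrices of a batch determine the unwanted part of the
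others, so file $i$ is recovered. Whatever $i$ is, $T$ sees for each file
an independent, uniformly random injective linear map on
$Q_T^{\oplus\ell^{m-1}}$. The download is
$k\ell(\ell^m-\ell_0^m)/(\ell-\ell_0)=kL\psi_m(\ell/\ell_0)$.
\end{IEEEproof}

\begin{example}\label{ex:free}
Place $n_0>k$ free servers on a circle. For each run of $k$ consecutive
servers, take a new space of dimension $d_0/k$ and add it to their $Q_j$.
Then $\dim Q_j=d_0$, $\ell=n_0d_0/k$, and the direct sum condition holds.
This gives the rate of \cite{BU}.
\end{example}

\section{Encoding Rank Problems}

\begin{definition}
For a list $R=(R_1,\ldots,R_h)$ of polynomials over $\F_2$ in
non-commuting variables, let
\[
\xi(R)=\inf_{d,Z}\ \frac1d\sum_{i=1}^h\rk R_i(Z),
\]
where $d\geq1$ and $Z$ is a tuple of $d\times d$ matrices over $\F_2$.
\end{definition}

Matrices over $\F$ give the same infimum, since viewing them as
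$\F_2$-linear maps multiplies all sizes and ranks by $b$. We start with
the example that motivates the definition.

\begin{proposition}\label{pr:example}
There is a list $R$ for which $\xi(R)$ is the transcendental number
\[
\xi_0=3\sum_{i\geq0}2^{-2^i-2i-2}=0.42485\ldots
\]
\end{proposition}
\begin{IEEEproof}
The variables are $d\times d$ matrices $M,N$ and the $d\times d$ blocks of
matrices $P,U,P',U'$ of sizes $2d\times d$, $d\times2d$, $4d\times4d$,
$4d\times4d$. Put $\tilde N=N\oplus N$, $A=M^{\oplus4}$ and
$B=N^{\oplus3}\oplus M^2$. The list consists of $M$ and three copies of
every block of
\[
\tilde N^2P-\tilde NPN,\ \ U\tilde NP-I,\ \ AP'-P'B,\ \ U'P'-I.
\]
Let the ranks of these blocks, counted once, sum to $ed$. Put
$r_l=\rk(N^l)/d$ and $s_l=\rk(M^l)/d$, so that we minimize $s_1+3e$.

By telescoping, $N^l-U\tilde N^{l+1}P$ and $B^l-U'A^lP'$ have rank at most
$(l+1)ed$. Hence
\[
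r_l\leq2r_{l+1}+(l+1)e,\quad 3r_l+s_{2l}\leq4s_l+(l+1)e.
\]
The first inequality gives $r_l\geq2^{-l}-le$ by induction. The second
then gives $s_l\geq\frac34 2^{-l}+\frac14s_{2l}-\frac54le$ for $l\geq1$.
Iterating over $l=1,2,4,\ldots$ yields $s_1\geq\xi_0-\frac52e$, so
$\xi(R)\geq\xi_0$.

For the reverse inequality, let $a\to\infty$ and let $d$ be sufficiently
divisible. Let $N_d$ have $2^{-l-1}d$ nilpotent Jordan blocks of size $l$
for each $1\leq l\leq a$, padded with zeros to size $d$. Take $N=N_d$ and
$M=\bigoplus_{0\leq i<a}(N_{3d/4^{i+1}})^{2^i}$, again padded to size $d$.
Then $r_l\leq2^{-l}$ and $s_1\leq\xi_0$. Counting Jordan blocks shows that
$N$ and the restriction of $\tilde N$ to its image have isomorphic direct
summands of dimension $d-o(d)$. Extending the isomorphism by zero gives an
intertwiner of the form $\tilde NP$, which has a left inverse $U$ up to
rank $o(d)$. Likewise, $A$ and $B$ have isomorphic summands of dimension
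$4d-o(d)$, which gives $P'$ and $U'$. Thus $e\to0$.

By Ridout's theorem \cite{Rid}, for algebraic $x$ and $\delta>0$ only
finitely many fractions $u/2^v$ satisfy
$0<|x-u/2^v|<2^{-(1+\delta)v}$. The partial sums of $\xi_0/3$ violate
this, because the ratio of consecutive exponents tends to $2$.
\end{IEEEproof}

We now express $\xi(R)$ through the two kinds of condition that occur in
Lemma~\ref{lm:scheme}. Fix a generator $\omega$ of $\F^*$. Let $J$ be a
set of $2t$ indices, divided into quintuples of two types. A labeling of
$J$ by distinct non-zero $\alpha_j\in\F$ is \emph{admissible} if each
quintuple of the first type has labels of the form
\begin{equation}\label{eq:labels}
(x+1,\ x+\omega,\ x+\omega^2,\ x+\omega^3,\ x),
\end{equation}
and each one of the second type has the reciprocals of such labels. Put
$\gamma_j=(1,\alpha_j)$. Given a function $r$ on the subsets of $J$, a
\emph{solution of size $d$ and error $e$} is a family of $d\times td$
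matrices $p_j$ such that $\rk p_S\leq r(S)d+e$ for all $S$, and such that
the square matrix $G$ with block rows $\gamma_j\otimes p_j$ has corank at
most $e$.

\begin{proposition}\label{pr:gadget}
For every $R$ there are such a set $J$, a function
$r:2^J\to\{0,\ldots,t\}$ with $r(S)\leq|S|$, a target set
$S^*\subseteq J$ and an integer $\kappa$ with the following properties,
for every $q=2^b$ and every admissible labeling.
\begin{itemize}
\item[(a)] Every tuple $Z$ of $d\times d$ matrices yields a solution of
error $0$ with $\rk p_{S^*}=\kappa d+\sum_i\rk R_i(Z)$.
\item[(b)] Every solution of error $e$ has
$\rk p_{S^*}\geq(\kappa+\xi(R))d-O(e)$, where the implied constant depends
only on $R$.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
We construct four systems, each satisfying (a) and (b) with its own target
set and constant $\kappa$. The elements of a system of \emph{width} $s$
are $d\times sd$ matrices. Rank bounds are stated in units of $d$, and are
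$\min(|S|,s)$ where none is stated. In the first three systems, other
square matrices take the place of $G$.

We write $\approx$ for numbers that differ by $O(e)$, and for matrices
whose difference has rank $O(e)$. A square matrix is \emph{almost
invertible} if its corank is $O(e)$. If it is also block triangular, its
diagonal blocks are almost invertible. To \emph{adjust} a solution is to
change its matrices by rank $O(e)$, to multiply them on the left by
invertible matrices, or to change coordinates. This changes all ranks by
$O(e)$, and is done a bounded number of times.

\emph{Step 1: pivots.} Let $s=2h+2$. The system contains the block rows
$\iota_1,\ldots,\iota_s$ of the identity matrix as constant elements.
Every other element has one designated block, its \emph{pivot}, which is
required to be invertible, and which we adjust to $I$. The bound
$r(\{p,\iota_u,\iota_v\})=2$ lets us adjust an element $p$ with pivot $u$
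to the form $[u,v;Y]=\iota_u+Y\iota_v$. For distinct $u,v,w$, bounding the
rank of
\begin{equation}\label{eq:triple}
[u,v;Y],\quad[v,w;Y'],\quad[u,w;Y'']
\end{equation}
by $2$ expresses $Y''\approx YY'$.

First take one element $[u,v;Y_{uv}]$ for each ordered pair. Bound the
rank of opposite pairs by $1$, and impose (\ref{eq:triple}) on all
triples. The $Y_{uv}$ are then almost invertible, and by rescaling the
coordinate blocks we adjust them all to $I$. With these elements,
(\ref{eq:triple}) copies a matrix from any pair of coordinates to any
other in a bounded number of moves. For sums, require an element with
pivot $1$ to lie in the span of $[1,2;Y],\iota_3$ and in the span of
$[1,3;Y'],\iota_2$. It is then $\approx\iota_1+Y\iota_2+Y'\iota_3$.
Requiring $[1,2;Y'']$ to lie in the span of this element and $[3,2;I]$
expresses $Y''\approx Y+Y'$.

Starting from unconstrained elements $[1,2;Z_l]$, we can therefore build
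elements $\approx[2i-1,2i;R_i(Z)]$. The target set consists of these and
the $\iota_{2i-1}$, for $i\leq h$. Its rank is
$\approx hd+\sum_i\rk R_i(Z)$, and every $Z$ gives an exact solution.

\emph{Step 2: three bases.} Let $p_1,\ldots,p_n$ be the non-constant
elements of Step 1. Take coordinates $(l,u)$ with $0\leq l\leq n+1$ and
$u\in[s]$, so that the width is $s'=(n+2)s$. A \emph{stub} is an element
supported on one coordinate, and an \emph{arc} is an element supported on
two, its tail and its head. We require each of the following three sets to
form an invertible matrix.
\begin{itemize}
\item $E_1$ has one element for each coordinate. We adjust it to the
identity, and prescribe supports by rank bounds involving $E_1$.
\item $E_2$ has the arcs $(l,u)\to(l+1,u)$ for $l\leq n$, and stubs at all
$(n+1,u)$.
\item $E_3$ has stubs at all $(0,u)$, standing for the $\iota_u$, and the
arcs $(n+1,u)\to(0,u)$. For $1\leq l\leq n$ it has an element supported on
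$\{l\}\times[s]$, standing for $p_l$, and stubs at those $(l,u)$ for which
$u$ is not the pivot of $p_l$.
\end{itemize}
For each $u$, bound the rank of the cycle of $n+2$ arcs by $n+1$. Carry
over each bounded set of Step 1, and the target set, by adding all arcs of
$E_2$ to it. This raises its bound, or $\kappa$, by $(n+1)s$. An exact
solution of Step 1 extends by using identity blocks in all arcs and stubs.

Conversely, adjust a solution so that its supports are exact. By
triangularity, all tail blocks, stubs and pivot blocks are almost
invertible. Adjust the tail blocks to $I$. The cycle bound says that the
product of the head blocks around a cycle is $\approx I$. So these are
almost invertible too, and by rescaling coordinates we adjust those in
$E_2$ to $I$. Taking the quotient by the arcs of $E_2$ identifies the
coordinates $(l,u)$ for all $l$. It gives a solution of Step 1 with error
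$O(e)$, in which the ranks carried over drop by $\approx(n+1)sd$.

Each set that we have bounded, as well as the target set, is disjoint from
one of $E_1,E_2,E_3$.

\emph{Step 3: two bases.} Take width $t_0=3s'$ and six sets
$E_1,\ldots,E_6$ of $s'$ elements each. Require $E_1\cup E_2\cup E_4$ and
$E_3\cup E_5\cup E_6$ to be invertible. Bound by $2s'$ the ranks of the
four unions with indices $123$, $245$, $346$ and $156$. Carry over a set
from Step 2 by adding one of $E_1,E_2,E_3$ that it misses, which raises
its bound, or $\kappa$, by $s'$. If Step 2 has an exact solution with
bases $P_1,P_2,P_3$, then
\begin{equation}\label{eq:six}
\begin{gathered}
(P_1,0,0),\quad(0,P_2,0),\quad(P_3,P_3,0),\\
(0,0,I),\quad(0,I,I),\quad(I,I,I)
\end{gathered}
\end{equation}
is an exact solution, and the ranks carried over grow by $s'd$.

Conversely, adjust the first basis to the identity. By the bounds for
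$123$ and $245$, the second basis can be adjusted to
\[
\begin{bmatrix}A&B&0\\0&C&D\\A'&B'&D'\end{bmatrix}.
\]
By the bound for $346$, $(A',B')$ is $\approx$ a left multiple of $(A,B)$.
Subtracting it leaves a triangular matrix, so $A$ is almost invertible. By
the bound for $156$, we may instead reduce the last row to $(A',0,0)$, so
$B$ is almost invertible. Adjust $A$ and $B$ to be invertible, and
multiply the middle coordinates by $B^{-1}A$. Now $E_1,E_2,E_3$ have the
form in (\ref{eq:six}), and $P_1=I$, $P_2=B^{-1}A$, $P_3=A$ solve Step 2
with error $O(e)$.

\emph{Step 4: distinct labels.} Put $t=5t_0$. Replace each element of
Step 3 by a quintuple, whose type records the basis it belongs to. For
each quintuple, numbered $1,\ldots,5$, impose
\[
\begin{gathered}
r(\{1,2,5\})=r(\{3,4,5\})=2,\\
r(J\setminus\{1,3,5\})=r(J\setminus\{2,4,5\})=t-1.
\end{gathered}
\]
Carry over a set $S$ to the union of its quintuples, raising its bound, or
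$\kappa$, by $2|S|$.

Given an exact solution of Step 3, introduce two new coordinate blocks
$y,y'$ for each of its matrices $z$, and put
\begin{equation}\label{eq:five}
(p_1,\ldots,p_5)=(y,\ y',\ y+z,\ y'+z,\ y+y').
\end{equation}
All rank bounds hold. Write
$\gamma_5=c_1\gamma_1+c_3\gamma_3=c_2\gamma_2+c_4\gamma_4$. Adding
$\sum_{j\leq4}c_j\gamma_j\otimes p_j$ to the fifth block row of $G$ turns
it into $(c_3\gamma_3+c_4\gamma_4)\otimes z$. For the labels
(\ref{eq:labels}) we have $c_3=c_4=1/(1+\omega^2)$, so this row is a
non-zero multiple of $(0,1)\otimes z$. Taking reciprocals swaps the two
coordinates of the $\gamma_j$ up to scalars, and gives $(1,0)\otimes z$.
The new rows thus span $\F^2\otimes\F^{t_0d}$. Modulo this space, the other
four block rows span $\F^2\otimes\langle y,y'\rangle$. Hence $G$ is
invertible.

Conversely, take a solution of error $e$ and fix a quintuple. The bounds
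$t-1$ give $td\times d$ matrices $\Phi_1,\Phi_2$ of rank $\approx d$ with
$p_j\Phi_1=0$ for $j\notin\{1,3,5\}$ and $p_j\Phi_2=0$ for
$j\notin\{2,4,5\}$. Put $\Phi=[\Phi_1\ \Phi_2]$ and $\Pi=p_{\{1,2,5\}}$.
Choose $u_1,u_2\in\F^2$ with $\gamma_3u_1=\gamma_4u_2=0$ and
$\gamma_5u_1=\gamma_5u_2=1$. These two vectors are independent. If
$(x_1,x_2)\in\ker\Pi\Phi$, then
\[
G\,(u_1\otimes\Phi_1x_1+u_2\otimes\Phi_2x_2)=0.
\]
Therefore $\rk\Pi\Phi\approx2d\approx\rk\Pi$, so $\Phi$ has a kernel of
dimension $O(e)$ on the row space of $\Pi$. Every $p_j$ has rank
$\approx d$, so $p_1\Phi_1$ and $p_2\Phi_2$ are almost invertible. Choose
left multiples $y$ of $p_1$ and $y'$ of $p_2$ with
$(y+y')\Phi\approx p_5\Phi$. Then $p_5\approx y+y'$. In the same way
$p_5\approx\bar y+\bar y'$, with left multiples of $p_3$ and $p_4$.

Consider the row vectors $v$ with $vp_5\Phi_1=0$. On a subspace of
codimension $O(e)$ of them, $vy=v\bar y=0$ and $vp_5=vy'=v\bar y'$. Since
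$\gamma_5=c_2\gamma_2+c_4\gamma_4$, each such $v$ gives a relation among
the rows of $G$. Hence $p_5\Phi_1$ is almost invertible, and by symmetry
so is $p_5\Phi_2$. The four left factors above are therefore almost
invertible, and we can adjust the quintuple to the form (\ref{eq:five})
with $z=y+\bar y$.

Up to rank $O(e)$, the map $\Phi$ is invertible on $\langle y,y'\rangle$
and vanishes on $z$ and on all other quintuples. So the quintuples of a
set $S$ have total rank $\approx2|S|d+\rk z_S$. In particular, all the $z$
together have rank at most $t_0d+O(e)$, and we adjust them to lie in
$\F^{t_0d}$. The row operation above shows that the $z$ of either type
form an almost invertible matrix. They thus solve Step 3 with error
$O(e)$.
\end{IEEEproof}

By (a), $r(\{j\})=1$ for all $j$, and $r(J)=t$.

\section{From Rank Problems to Collusion Patterns}

Fix $k\geq2$ and $R$, and put $\nu=(\kappa+\xi(R))/t$. From now on, implied
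constants depend only on $k$ and $R$. Let
\[
K=c_0b^2,\qquad w_0=2t+k-2,\qquad K'=K(w_0+1),
\]
where $c_0$ is a large integer that depends only on $k$ and $R$. Choose
the following disjoint sets of servers.
\begin{itemize}
\item $K$ \emph{gadgets}. Each consists of the labels of an admissible
labeling of $J$ and of $k-2$ further non-zero servers. We set $r(S)=t$ if
$S$ contains one of the further servers. A gadget then has $w_0$ servers,
and the values $r(\{j\})$ on it sum to $kt$.
\item $K'$ \emph{banks}, each made of $t$ \emph{cells} of $k$ servers.
\item One \emph{hub} $V$ of $k$ servers.
\end{itemize}
These sets contain $n_1=O(b^2)$ servers, so for large $b$ they can be
chosen greedily. The other $n_0=q-n_1$ servers will be free. The pattern
$\T$ is generated by the singletons and by
\begin{itemize}
\item[1.] the sets $S\cup W'$, where $S$ is a possibly empty subset of one
gadget and $W'$ is a union of $t-r(S)$ cells of one bank;
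\item[2.] the union of $V$ with the target set of any one gadget.
\end{itemize}
The banks enforce the bounds $r$, and the hub profits when the target sets
have small rank. Since there are $K$ gadgets and only one hub, a violation
of the constraints is paid for $K$ times and rewarded once.

\begin{theorem}\label{thm:main}
Let $k\geq2$, and let $R$ be a list of non-commutative polynomials over
$\F_2$. For all sufficiently large $q=2^b$, the $[q,k]$ Reed--Solomon code
with the pattern $\T$ above has $\capa_m(\T)=1/\psi_m(\mu)$ for every $m$,
and $\capa_\infty(\T)=1-1/\mu$, where
\[
\mu=\frac{n_0}{k}+K+K'+1-\frac{\kappa+\xi(R)}{t}.
\]
Linear schemes approach this capacity.
\end{theorem}
\begin{IEEEproof}[Proof of achievability]
Take a solution from Proposition~\ref{pr:gadget}(a), with $k\mid d$ and
$\rk p_{S^*}=\nu'td$. Here $\nu'$ can be arbitrarily close to $\nu$. Give
each gadget its own copy of $\F^{td}$. Let $Q_j$ be the row space of $p_j$
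for $j\in J$, and the whole copy for the $k-2$ further servers. Modulo the
vectors $g_j$ of the further servers, the remaining $g_j$ become non-zero
multiples of $(1,j)$. To see this, pair them with the polynomials $c(x)$
and $xc(x)$, where $c$ has the further servers as its roots. Hence the
direct sum condition holds on each gadget.

The servers of each cell share a new space of dimension $d$, and those of
the hub share one of dimension $(1-\nu')td$. Treat the free servers as in
Example~\ref{ex:free}, with $d_0=td$. Every colluding set spans at most
$\ell_0=td$ dimensions, and $\ell/\ell_0=\mu+\nu-\nu'$. Now apply
Lemma~\ref{lm:scheme}.
\end{IEEEproof}

The converse is proved in the next section.

\begin{corollary}
For every $k\geq2$ and all sufficiently large $q=2^b$, there is a
collusion pattern for the $[q,k]$ Reed--Solomon code such that
$\capa_m(\T)$ is transcendental for all $2\leq m\leq\infty$. For finite
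$m\geq2$, no scheme attains it.
\end{corollary}
\begin{IEEEproof}
Take $R$ from Proposition~\ref{pr:example}. The capacities are
non-constant rational functions of $\xi_0$ with rational coefficients.

Now fix $m$ and $L$. Replacing the strings of each query by an optimal
prefix-free code leaves finitely many possible queries. The least download
is then the value of a rational linear program in the probabilities of the
decodable query tuples. So the best rate for this $L$ is rational.
\end{IEEEproof}

By \cite{YLK}, the condition $k\geq2$ cannot be dropped.

\section{The Converse for Arbitrary Schemes}

Let $X\in\F^{k\times L}$ be uniform, and put $y_j=g_jX$. Let $f=(f_j)$ and
$f'=(f'_j)$ be random tuples of functions on $\F^L$, independent of $X$.
We call them \emph{matched} if their restrictions to each $T\in\T$ have
the same law. Write $A_j=f_j(y_j)$ and $A'_j=f'_j(y_j)$.

\begin{proposition}\label{pr:ratio}
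For large $b$, every $L$ and all matched $f,f'$,
\[
H(A\mid f)\leq\mu H(A'\mid f').
\]
\end{proposition}

The converse follows from this by the usual recursion \cite{SJT,BU}. Given
a scheme, put $D_i=H(A^i\mid f^i,X^1,\ldots,X^{i-1})$. Substituting the
first $i$ files into $f^{i+1}$ and $f^i$ gives matched functions of the
remaining files. Hence
\[
D_i=kL+H(A^i\mid f^i,X^1,\ldots,X^i)\geq kL+D_{i+1}/\mu.
\]
As $D_m=kL$, the download is at least $D_1\geq kL\psi_m(\mu)$.

We prepare the proof of Proposition~\ref{pr:ratio} with two lemmas. For
random variables $Y,Y'$ in a finite $\F_2$-vector space, the Ruzsa
distance is
\[
\dist[Y;Y']=H(Y+Y')-\tfrac12H(Y)-\tfrac12H(Y'),
\]
computed with independent copies. It satisfies the triangle inequality. We
identify a set with a uniform random element of it. The polynomial
Freiman--Ruzsa theorem \cite[Thm.~1.8]{GGMT} gives, for every $Y$, a
subgroup $B$ with $\dist[Y;B]\leq11\,\dist[Y;Y]$.

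\begin{lemma}\label{lm:linear}
Let $\phi$ be a function on $\F^L$, and let $v,w\in\F^L$ be independent
and uniform. Let $\Lambda\ni1$ be a basis of $\F$ over $\F_2$, and put
\[
\eta=\sum_{\lambda\in\Lambda}H\bigl(\phi(v+\lambda w)\mid\phi(w),v\bigr).
\]
Then there is an $\F$-linear map $\pi$ on $\F^L$ with
\[
H(\phi(w)\mid\pi(w))+H(\pi(w)\mid\phi(w))=O(b\eta).
\]
\end{lemma}
\begin{IEEEproof}
Let $Y,Y'$ be independent random fibers of $\phi$, each chosen with
probability proportional to its size. For $\lambda\in\Lambda$, the vector
$w'=v+\lambda w$ is uniform and independent of $w$. By the chain rule,
\[
H(v\mid\phi(w),\phi(w'))=H(w\mid\phi(w))+H(\phi(w')\mid\phi(w),v).
\]
Since $v=\lambda w+w'$, this shows $\E\,\dist[\lambda Y;Y']\leq\eta$. Choose
a fiber $Y_0$ with $\E\,\dist[Y;Y_0]\leq\eta$. Then
$\dist[Y_0;Y_0]\leq2\eta$, so some subgroup $B$ has
$\E\,\dist[Y;B]=O(\eta)$. The triangle inequality through $\lambda Y$ and
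$Y'$ gives
\[
\log[B:B\cap\lambda^{-1}B]=\dist[\lambda B;B]=O(\eta).
\]
The group $U=\bigcap_{\lambda\in\Lambda}\lambda^{-1}B=\{u:\F u\subseteq B\}$
is an $\F$-subspace, and $\log[B:U]=O(b\eta)$. So
$\E\,\dist[Y;U]=O(b\eta)$. Let $\pi$ be the quotient map by $U$. Averaging
the identity $\dist[Y;U]=H(\pi(Y))+\frac12(\log|U|-H(Y))$ shows that
$2\,\E\,\dist[Y;U]$ is the sum to be bounded.
\end{IEEEproof}

From here on, all entropies are conditional on the functions. If
$H(A')=0$, then each $A_j$ has entropy zero and there is nothing to prove.
Otherwise, we rescale entropies and dimensions so that $H(A')=k$. Put
$h_j=H(A_j)=H(A'_j)$. Any $k$ of the $y_j$ are independent, so any $k$ of
the $h_j$ sum to at most $k$. Consequently $\sum(1-h_j)\geq0$ over any set
of at least $k$ servers. Define
\[
\Delta=\sum_{j\text{ free}}(1-h_j)\geq0,\qquad
\beta=1+\frac{40kn_1\Delta}{q}.
\]

\begin{lemma}\label{lm:align}
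Let $j_1,\ldots,j_s$, with $s\leq2n_1$, be non-free servers of one
colluding set, possibly repeated, and let $\lambda_l\in\F$. Let
$v=(v_1,\ldots,v_s)$ have uniform marginals on $\F^L$, let $w$ be uniform,
and let $v$, $w$ and the functions be independent. For large $b$,
\[
H\bigl((f_{j_l}(v_l+\lambda_lw))_{l\leq s}\mid v\bigr)\leq\beta.
\]
\end{lemma}
\begin{IEEEproof}
Since $f$ and $f'$ are matched, we may replace $f$ by $f'$. Discard the
$q/8$ free servers with the smallest $h_j$, and call the other free
servers \emph{good}. The discarded servers contribute at most $\Delta$ to
$\sum(1-h_j)$, so good servers have $h_j\geq1-\delta$, where
$\delta=8\Delta/q$. They also have $h_j\leq1+k\delta$, and there are more
than $q/2+k$ of them. For independent uniform $u,w$, put
\[
e(i,j,\lambda)=H\bigl(f'_j(u+\lambda w)\mid f'_i(w),u\bigr).
\]

Let $i$ be good and $j\neq i$. Let $\Omega$ consist of $k-1$ good servers
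other than $i,j$, and let $\lambda=\prod_{z\in\Omega}(j-z)/(i-z)$. Then
$u=y_j-\lambda y_i$ is a uniform function of $(y_z)_{z\in\Omega}$, and
$w=y_i$ is independent of $(y_z)_{z\in\Omega}$. Thus
\[
e(i,j,\lambda)\leq H(A'_j\mid A'_i,A'_\Omega)\leq k-k(1-\delta)=k\delta.
\]
Varying one element of $\Omega$ gives more than $q/2$ such values of
$\lambda$.

Now fix distinct good servers $i,i'$, and let $j$ be non-free. By the
pigeonhole principle, every $\lambda\neq0$ is a product
$\lambda'\lambda''$ with $e(i,i',\lambda')\leq k\delta$ and
$e(i',j,\lambda'')\leq k\delta$. Passing through
$f'_{i'}(u'+\lambda'w)$, with a new uniform $u'$, gives
$e(i,j,\lambda)\leq2k\delta$. This also holds for $\lambda=0$. The entropy
in the statement is therefore at most
$h_i+2sk\delta\leq1+5n_1k\delta=\beta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pr:ratio}]
For a polynomial $c$ of degree less than $k$, put
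\[
\rho_c(S)=H\bigl((f_j(y_j+c(j)w))_{j\in S}\mid X\bigr).
\]
This function is monotone and submodular. By Lemma~\ref{lm:align}, it is
at most $\beta$ on colluding sets of non-free servers. If $c$ runs through
a basis of these polynomials, then $y_j=\sum_cc(j)w_c$ with independent
uniform $w_c$. The chain rule and independence give
\begin{equation}\label{eq:basis}
H(A_S)\leq\sum_cI\bigl(A_S;w_c\mid(w_{c'})_{c'\neq c}\bigr)=\sum_c\rho_c(S).
\end{equation}

Let $W$ be a bank, and let $S$ lie in a gadget. By Han's inequality, some
union $W'$ of $t-r(S)$ cells of $W$ has
$\rho_c(W')\geq(1-r(S)/t)\rho_c(W)$. Both $W$ and $S\cup W'$ collude, so
\begin{equation}\label{eq:bank}
\begin{split}
\rho_c(S\cup W)&\leq\rho_c(S\cup W')+\rho_c(W)-\rho_c(W')\\
&\leq\beta\,(1+r(S)/t).
\end{split}
\end{equation}

\emph{Step 1: the cost of a violation.} Fix a bank $W$ that maximizes
$H(A_W)$, and write $H(A_W)=k\beta-\sigma$. By (\ref{eq:basis}),
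$\sigma\geq0$. For a gadget server $j$, apply (\ref{eq:basis}) and
(\ref{eq:bank}) to the basis $1,x-j,\ldots,(x-j)^{k-1}$. Only its first
member is non-zero at $j$, so
\[
H(A_j\mid A_W)\leq\sigma+\beta\,r(\{j\})/t.
\]
Let $\hat J$ be a gadget that maximizes $H(A_{\hat J}\mid A_W)$. Summing
over $j$, we can write this entropy as $k\beta+w_0\sigma-\tau$ with
$\tau\geq0$. Put $\varepsilon=\sigma+\tau+\beta-1$. Then
\[
\begin{split}
H(A)\leq{}&n_0-\Delta+K'(k\beta-\sigma)\\
&+K(k\beta+w_0\sigma-\tau)+H(A_V\mid A_{\hat J}).
\end{split}
\]
Since $n_1,K,K'=O(b^2)$ and $q=2^b$, for large $b$ we have
$\Delta\geq(k(K+K')+K)(\beta-1)$. Together with $K'=K(w_0+1)$, this gives
\begin{equation}\label{eq:cost}
H(A)\leq n_0+k(K+K')-K\varepsilon+H(A_V\mid A_{\hat J}).
\end{equation}

\emph{Step 2: the queries in $\hat J$ are nearly linear.} We have
$H(A_{\hat J})\geq k-\varepsilon$ and
$H(A_{\hat J\cup W})\geq2k-\varepsilon$. By (\ref{eq:bank}), every
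$\rho_c(\hat J\cup W)$ is at most $2\beta$. So (\ref{eq:basis}) yields
$\rho_1(\hat J\cup W)\geq2-O(\varepsilon)$.

Fix $\lambda\neq0$ and a new uniform vector $v$. Let $\rho^+(S)$ be the
joint entropy of $f_j(y_j+w)$ and $f_j(v+\lambda w)$ for $j\in S$, given
$X$ and $v$. Lemma~\ref{lm:align}, and hence (\ref{eq:bank}), applies to
$\rho^+$ as well, and $\rho^+\geq\rho_1$. For $S\subseteq\hat J$,
submodularity gives
\begin{equation}\label{eq:plus}
\begin{split}
\rho^+(S)&\leq\rho^+(S\cup W)+\rho^+(\hat J)-\rho^+(\hat J\cup W)\\
&\leq r(S)/t+O(\varepsilon).
\end{split}
\end{equation}
Thus $\sum_{j\in\hat J}\rho^+(\{j\})\leq k+O(\varepsilon)$, whereas
$\sum_{j\in\hat J}h_j\geq k-\varepsilon$. Hence, for each $j\in\hat J$,
\[
H\bigl(f_j(v+\lambda w)\mid f_j(w),v\bigr)=\rho^+(\{j\})-h_j=O(\varepsilon).
\]

Apply Lemma~\ref{lm:linear} to each realization of $f_j$, and let
$Q_j\subseteq\F^L$ be the row space of the resulting linear map. Put
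$\varepsilon'=b^2\varepsilon$. Replacing $f_j$ by this map at a uniform
argument changes any of our joint entropies by $O(\varepsilon')$.
Therefore
\begin{align}
\E\dim Q_S&=\rho_c(S)+O(\varepsilon'),\label{eq:dim}\\
\E\dim\sum_{j\in\hat J}g_j\otimes Q_j&\geq k-O(\varepsilon').\label{eq:span}
\end{align}
Here (\ref{eq:dim}) holds for all $S\subseteq\hat J$ and
$c\in\{1,x,\ldots,x^{k-1}\}$, since these polynomials have no zeros in
$\hat J$.

\emph{Step 3: the gain at the hub.} By (\ref{eq:plus}) and (\ref{eq:dim}),
$\E\dim Q_S\leq r(S)/t+O(\varepsilon')$. In (\ref{eq:span}), take the
quotient of $\F^k$ by the vectors $g_j$ of the $k-2$ further servers. This
loses at most $(k-2)\dim Q_{\hat J}$ dimensions, so
\[
\E\dim\sum_{j\in J}\gamma_j\otimes Q_j\geq2-O(\varepsilon').
\]
Form direct sums of many realizations of $(Q_j)_{j\in J}$, with
frequencies tending to their probabilities. Choose $d$ so that one unit of
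our scale corresponds to $td+o(d)$ dimensions. Shrink each subspace to
dimension at most $d$, and map their sum to $\F^{td}$ with the smallest
possible kernel. No rank increases, and we obtain solutions of error
$O(\varepsilon')d+o(d)$. Proposition~\ref{pr:gadget}(b) now gives
$\E\dim Q_{S^*}\geq\nu-O(\varepsilon')$.

Both $\hat J$ and $V\cup S^*$ collude. By (\ref{eq:dim}), each monomial $c$
therefore satisfies
\[
\begin{split}
\rho_c(V\cup\hat J)&\leq\rho_c(V\cup S^*)+\rho_c(\hat J)-\rho_c(S^*)\\
&\leq2-\nu+O(\varepsilon').
\end{split}
\]
With (\ref{eq:basis}) and $H(A_{\hat J})\geq k-\varepsilon$, we get
$H(A_V\mid A_{\hat J})\leq k(1-\nu)+O(b^2\varepsilon)$. So (\ref{eq:cost})
becomes
\[
H(A)\leq k\mu-c_0b^2\varepsilon+O(b^2\varepsilon).
\]
The last implied constant comes from Steps 2 and 3, which involve one
gadget, one bank and the hub, and it does not depend on $c_0$. Choosing
$c_0$ larger than this constant gives $H(A)\leq k\mu=\mu H(A')$.
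\end{IEEEproof}

\section{Conclusion}

We have determined the exact PIR capacity of a family of collusion
patterns for long Reed--Solomon codes in characteristic two, in every
dimension $k\geq2$ and for every number of files. The family realizes every
value $\xi(R)$ up to a rational affine change in the parameter $\mu$, and
it contains patterns with transcendental capacity. A general answer to the
problem of \cite{TGK} therefore cannot be algebraic. We do not know how few
servers suffice for an irrational capacity, or whether one can occur when
the MDS storage code is chosen optimally for the pattern.

\end{document}
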